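\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf A Short Proof of the Sun--Wang--Yong Turnpike Theorem for Stochastic Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Sun, Wang and Yong proved an exponential turnpike estimate for the expectations of the optimal state, control and adjoint process of a stochastic linear-quadratic problem. They assumed constant coefficients, a stabilizable state equation and a running cost with positive definite quadratic part. We give a short proof under the same assumptions. If $P_T$ solves the Riccati equation on $[0,T]$ and $\kappa$ is a large constant, then $I+\kappa P_T$ is a Lyapunov matrix for the homogeneous optimal closed-loop system, uniformly in $T$ and up to the terminal time. The theorem follows from this by one comparison of costs and two applications of the variation of constants formula. The only result of control theory that we quote is the classical solution of the problem on a fixed horizon.

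\medskip
\noindent{\bf Keywords.}
Turnpike property, stochastic linear-quadratic control, Lyapunov function, stabilizability, Riccati equation.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93D23, 93E15, 93E20.

\section{Introduction}

Throughout, $W$ is a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\mathscr F,\mathbb P)$, and $\mathbb F$ is its augmented natural filtration. We write $\sU[s,T]$ for the space of $\mathbb F$-progressively measurable $\R^m$-valued processes $u$ with $\E\int_s^T|u|^2dt<\infty$. The state takes values in $\R^n$ and obeys
\begin{equation}\label{state}
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x.
\end{equation}
The cost of a control is
\begin{equation}\label{cost}
J_T(x;u)=\frac12\,\E\int_0^T\big[\ell(X,u)+2\la q,X\ra+2\la r,u\ra\big]dt,
\end{equation}
where
$$\ell(x,u)=\la Qx,x\ra+2\la Sx,u\ra+\la Ru,u\ra .$$
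All coefficients are constant matrices or vectors of the appropriate sizes, and $Q,R$ are symmetric.

\medskip
\noindent{\bf Problem (SLQ)$_T$.} Given $x\in\R^n$, minimize $J_T(x;u)$ over $u\in\sU[0,T]$.

\medskip
Let $(\bar X_T,\bar u_T)$ be the optimal pair and $\bar Y_T$ the adjoint process. Sun, Wang and Yong \cite[Theorem 5.1]{SWY} showed that if the system is $L^2$-stabilizable and $\ell$ is positive definite, then
\begin{equation}\label{turnpike}
|\E\bar X_T(t)-x^*|+|\E\bar u_T(t)-u^*|+|\E\bar Y_T(t)-\lambda^*|
\le K\big[e^{-\mu t}+e^{-\mu(T-t)}\big],\quad t\in[0,T],
\end{equation}
where $K,\mu>0$ do not depend on $T$. Here $(x^*,u^*)$ and $\lambda^*$ are the minimizer and the multiplier of a static problem that they identified, which is Problem (O) below. Our purpose is to simplify the proof of this theorem.

Turnpike theory began in economics \cite{DSS}. For deterministic control systems, estimates like \eqref{turnpike} were obtained by Porretta and Zuazua \cite{PZ} and by Tr\'elat and Zuazua \cite{TZ}. The stochastic result of \cite{SWY} has since been strengthened to mean-square estimates around a reference process \cite{SY-MF,JJSY}. It has also been extended to periodic coefficients \cite{SY-per}, regime switching \cite{MWY,MRW} and indefinite costs \cite{HLWX}. The central step is the exponential convergence of the solution $P_T$ of the differential Riccati equation to the solution $P$ of the algebraic one. L\"u, Ma and Zuazua \cite{LMZ} prove such convergence for any positive semidefinite terminal weight.

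The treatments known to us take their exponential decay from the infinite-horizon closed-loop system and transfer it to the finite horizon. In \cite{SWY} this has four stages. The infinite-horizon theory provides $P$ and a stabilizing feedback. Then $P_T$ is shown to converge to $P$, without a rate. Next, a linearization at $P$ and a local fixed-point argument give a rate. Finally, the closed-loop equations on $[0,T]$ are estimated as perturbations of their limits.

We avoid this transfer by proving directly that the \emph{finite-horizon} closed-loop system is stable. The natural Lyapunov function $\la P_T(t)x,x\ra$ decreases in mean at the rate $\ell$, but it vanishes at $t=T$. The function $|x|^2$ does not degenerate, and it grows in mean at a rate bounded by a multiple of $\ell$. Hence, for large $\kappa$, the sum
$$|x|^2+\kappa\la P_T(t)x,x\ra$$
is both nondegenerate and strictly dissipative on all of $[0,T]$. The resulting estimate gives the rate of convergence of $P_T$, and it also bounds the transition matrix of the two linear equations that remain.

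Several ingredients are borrowed. Adding a storage function to a finite-horizon value function is an idea from model predictive control; see Grimm, Messina, Tuna and Teel \cite{GMTT} for deterministic systems in discrete time. Constructing $P$ as a monotone limit is classical. Bounding $P-P_T$ by comparing costs along the finite-horizon optimal trajectory is a standard dynamic programming device, and to our knowledge it is also used in \cite{MWY,MRW}. The static problem and the centering at its solution come from \cite{SWY}. Our contribution is to put the Lyapunov estimate first, which removes every local and perturbative step from the proof.

Section \ref{sec:pre} recalls the fixed-horizon theory, and Section \ref{sec:stab} proves the Lyapunov estimate. Section \ref{sec:ric} treats the Riccati equation and the static problem. The theorem is proved in Section \ref{sec:tp}, and Section \ref{sec:end} compares the argument with the original one.

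\section{Preliminaries}\label{sec:pre}

We use $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. Symmetric matrices are ordered as quadratic forms. A \emph{homogeneous pair from $(s,\xi)$}, where $\xi\in\R^n$, consists of a control $u\in\sU[s,T]$ and the solution $X$ of
\begin{equation}\label{hom}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(s)=\xi .
\end{equation}
The hypotheses are as follows.

\medskip
\noindent{\bf (H1)} ($L^2$-stabilizability.) There is a matrix $\Theta_0$ such that, for every $\xi$, the solution of \eqref{hom} on $[0,\infty)$ with $s=0$ and $u=\Theta_0X$ satisfies $\E\int_0^\infty|X|^2dt<\infty$.

\medskip
\noindent{\bf (H2)} The form $\ell$ is positive definite. Equivalently, $R>0$ and $Q-S^\top R^{-1}S>0$.

\medskip
Theorem 5.1 of \cite{SWY} is stated under these hypotheses after a reduction to $S=0$ and $r=0$. We shall not need that reduction.

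For a symmetric matrix $M\ge0$, put
\begin{gather*}
\cQ(M)=MA+A^\top M+C^\top MC+Q,\qquad \cS(M)=B^\top M+D^\top MC+S,\\
\cR(M)=R+D^\top MD,\qquad \cK(M)=-\cR(M)^{-1}\cS(M),\\
\cG(M)=\cQ(M)-\cS(M)^\top\cR(M)^{-1}\cS(M).
\end{gather*}
The next lemma is the textbook solution of Problem (SLQ)$_T$; see \cite[Chapter 6]{YZ} or \cite[Chapter 2]{SY-book}. It concerns a single horizon, does not use (H1), and contains no estimate.

\begin{lemma}\label{lem:LQ}
Assume {\rm(H2)} and fix $T>0$. The Riccati equation
\begin{equation}\label{DRE}
\dot P_T+\cG(P_T)=0\quad\text{on }[0,T],\qquad P_T(T)=0,
\end{equation}
has a unique positive semidefinite solution. Set
$$\Theta_T=\cK(P_T),\qquad A_T=A+B\Theta_T,\qquad C_T=C+D\Theta_T,$$
and let $p$ solve
\begin{equation}\label{p}
\dot p+A_T^\top p+C_T^\top P_T\sigma+P_Tb+q+\Theta_T^\top r=0,\qquad p(T)=0 .
\end{equation}
Then Problem {\rm(SLQ)}$_T$ has a unique optimal pair, and
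\begin{equation}\label{feedback}
\bar u_T=\Theta_T\bar X_T-\cR(P_T)^{-1}(B^\top p+D^\top P_T\sigma+r),\qquad
\bar Y_T=P_T\bar X_T+p .
\end{equation}
Here $(\bar Y_T,\bar Z_T)$ is the adapted solution of the adjoint equation
\begin{equation}\label{adjoint}
d\bar Y_T=-\big(A^\top\bar Y_T+C^\top\bar Z_T+Q\bar X_T+S^\top\bar u_T+q\big)dt+\bar Z_T\,dW,\qquad \bar Y_T(T)=0 .
\end{equation}
\end{lemma}

We always take the continuous version of $\bar u_T$ given by \eqref{feedback}.

We also need the usual completion of the square. Let $\Pi\ge0$ solve $\dot\Pi+\cG(\Pi)=0$ on $[s,T]$, with any terminal value, and let $(X,u)$ be a homogeneous pair from $(s,\xi)$. By It\^o's formula, for almost every $t$,
\begin{equation}\label{square}
\begin{aligned}
\frac{d}{dt}\E\la\Pi X,X\ra+\E\,\ell(X,u)
&=\E\big[\la(\dot\Pi+\cQ(\Pi))X,X\ra+2\la\cS(\Pi)X,u\ra+\la\cR(\Pi)u,u\ra\big]\\
&=\E\big|\cR(\Pi)^{1/2}(u-\cK(\Pi)X)\big|^2 .
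\end{aligned}
\end{equation}
Integrating over $[s,T]$ gives
\begin{equation}\label{value}
\la\Pi(s)\xi,\xi\ra=\min_{u\in\sU[s,T]}\E\Big[\int_s^T\ell(X,u)\,dt+\la\Pi(T)X(T),X(T)\ra\Big],
\end{equation}
and the feedback $u=\cK(\Pi)X$ attains the minimum.

\section{Stabilizability and Uniform Closed-Loop Stability}\label{sec:stab}

Each hypothesis supplies one constant. By (H1), the cost $\E\int_0^\infty\ell(X,\Theta_0X)\,dt$ of the stabilizing feedback is a finite quadratic form in $\xi$. It is therefore at most $\rho|\xi|^2$ for some $\rho>0$. The coefficients are constant, so the same bound holds from any initial time. Using this feedback in \eqref{value} with $\Pi=P_T$, we get
\begin{equation}\label{rho}
0\le P_T(s)\le\rho I,\qquad 0\le s\le T .
\end{equation}
Since $\cR(P_T)\ge R>0$, the functions $\cR(P_T)^{-1}$, $\Theta_T$ and $C_T$ are also bounded uniformly in $T$.

By (H2), every quadratic form in $(x,u)$ is dominated by a multiple of $\ell$. Choose $\kappa>0$ such that
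\begin{equation}\label{kappa}
|x|^2+2\la x,Ax+Bu\ra+|Cx+Du|^2\le\kappa\,\ell(x,u)\qquad\text{for all }(x,u),
\end{equation}
and set
\begin{equation}\label{mu}
N=1+\kappa\rho,\qquad \mu=\frac1{2N}.
\end{equation}
All the exponential decay in this paper comes from the following lemma.

\begin{lemma}\label{lem:key}
Assume {\rm(H1)--(H2)}. The homogeneous pair from $(s,\xi)$ with $u=\Theta_TX$ satisfies
$$\E|X(t)|^2\le Ne^{-2\mu(t-s)}|\xi|^2,\qquad 0\le s\le t\le T .$$
\end{lemma}

\begin{proof}
Let $f=\E\big[|X|^2+\kappa\la P_TX,X\ra\big]$. By \eqref{rho}, $\E|X|^2\le f\le N\,\E|X|^2$. The right-hand side of \eqref{square} vanishes for $\Pi=P_T$ and this pair. It\^o's formula for $|X|^2$ and \eqref{kappa} therefore give
$$\dot f=\E\big[2\la X,AX+Bu\ra+|CX+Du|^2-\kappa\,\ell(X,u)\big]\le-\E|X|^2\le-2\mu f .$$
Thus $\E|X(t)|^2\le f(t)\le e^{-2\mu(t-s)}f(s)\le Ne^{-2\mu(t-s)}|\xi|^2$.
\end{proof}

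Let $\Psi_T(t,s)$ be the transition matrix of the ordinary differential equation $\dot y=A_T(t)y$. The process in Lemma \ref{lem:key} has mean $\E X(t)=\Psi_T(t,s)\xi$. Since $|\E X|^2\le\E|X|^2$, it follows that
\begin{equation}\label{Psi}
|\Psi_T(t,s)|\le\sqrt N\,e^{-\mu(t-s)},\qquad 0\le s\le t\le T .
\end{equation}

\section{Convergence of the Riccati Equation and the Static Problem}\label{sec:ric}

\begin{proposition}\label{prop:ric}
Assume {\rm(H1)--(H2)}. The algebraic Riccati equation $\cG(P)=0$ has exactly one positive semidefinite solution $P$. This solution is positive definite, and
\begin{equation}\label{rate}
0\le P-P_T(s)\le N|P|\,e^{-2\mu(T-s)}I,\qquad 0\le s\le T .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $P\ge0$ and $\cG(P)=0$. Then \eqref{value} applies both to $\Pi=P_T$ and to $\Pi\equiv P$. The two minimization problems differ only by the nonnegative terminal cost $\E\la PX(T),X(T)\ra$, so $P_T(s)\le P$. The pair in Lemma \ref{lem:key} is optimal for the first problem. Using it in the second gives
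$$\la P\xi,\xi\ra-\la P_T(s)\xi,\xi\ra\le\E\la PX(T),X(T)\ra\le N|P|\,e^{-2\mu(T-s)}|\xi|^2 .$$
This proves \eqref{rate}. In particular $P=\lim_{T\to\infty}P_T(0)$, so $P$ is unique.

Existence is classical, and we include the argument. Equation \eqref{DRE} is autonomous, so $P_T(t)=\Sigma(T-t)$ for a single function $\Sigma$ with $\dot\Sigma=\cG(\Sigma)$ on $[0,\infty)$. By \eqref{value} and (H2), $\Sigma(T)=P_T(0)$ is nondecreasing in $T$ and positive definite for $T>0$. By \eqref{rho}, it converges to some $P>0$. Then $\dot\Sigma(T)\to\cG(P)$, and this limit is zero because $\Sigma$ is bounded.
\end{proof}

The matrix $P$ enters the static problem of \cite{SWY}.

\medskip
\noindent{\bf Problem (O).} Subject to $Ax+Bu+b=0$, minimize
$$F(x,u)=\ell(x,u)+2\la q,x\ra+2\la r,u\ra+\la P(Cx+Du+\sigma),Cx+Du+\sigma\ra .$$

\begin{proposition}\label{prop:static}
Assume {\rm(H1)--(H2)}. Problem {\rm(O)} has a unique minimizer $(x^*,u^*)$. With $\sigma^*=Cx^*+Du^*+\sigma$, there is a unique $\lambda^*\in\R^n$ such that
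\begin{equation}\label{KKT}
\begin{aligned}
q+Qx^*+S^\top u^*&=-A^\top\lambda^*-C^\top P\sigma^*,\\
r+Sx^*+Ru^*&=-B^\top\lambda^*-D^\top P\sigma^* .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $A^\top z=0$ and $B^\top z=0$. The process in (H1) with $\xi=z$ then satisfies $\E\la z,X(t)\ra=|z|^2$ for all $t$, and its square integrability forces $z=0$. So the matrix $(A,B)$ has rank $n$, and the constraint defines a nonempty affine space. The quadratic part of $F$ is positive definite, so $F$ has a unique minimizer on this space. Equations \eqref{KKT} are the Lagrange conditions for $F+2\la\lambda,Ax+Bu+b\ra$. The multiplier is unique because $(A,B)$ has rank $n$.
\end{proof}

\section{The Turnpike Property}\label{sec:tp}

The following is \cite[Theorem 5.1]{SWY}, with the rate and the dependence on the initial state made explicit.

\begin{theorem}\label{thm:main}
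Assume {\rm(H1)--(H2)}, and let $\mu$ be given by \eqref{mu}. There is a constant $K$ such that, for all $T>0$, $x\in\R^n$ and $t\in[0,T]$,
$$|\E\bar X_T(t)-x^*|+|\E\bar u_T(t)-u^*|+|\E\bar Y_T(t)-\lambda^*|
\le K\big[\,|x-x^*|\,e^{-\mu t}+e^{-\mu(T-t)}\big].$$
\end{theorem}

\begin{proof}
Below, $K$ denotes constants that do not depend on $T$, $t$ or $x$.

\medskip
\emph{Step 1: centering.} Put $\hat X=\bar X_T-x^*$, $\hat u=\bar u_T-u^*$ and $\hat Y=\bar Y_T-\lambda^*$. Translate the state and the control in \eqref{state}--\eqref{cost} by $(x^*,u^*)$. Up to an additive constant in the cost, this gives a problem of the same form, with the same matrices and hence the same $P_T$. Its initial state is $x-x^*$, and $(b,\sigma,q,r)$ becomes $(0,\sigma^*,\hat q,\hat r)$, where $\hat q$ and $\hat r$ are the left-hand sides of \eqref{KKT}. Its optimal pair is $(\hat X,\hat u)$. Its adjoint process is still $\bar Y_T$, because $Q\hat X+S^\top\hat u+\hat q=Q\bar X_T+S^\top\bar u_T+q$.

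Apply Lemma \ref{lem:LQ} to the translated problem. With $p$ the corresponding solution of \eqref{p}, set
$$\varphi=p-\lambda^*,\qquad \varepsilon=(P_T-P)\sigma^* .$$
By \eqref{KKT}, $\hat q+\Theta_T^\top\hat r=-A_T^\top\lambda^*-C_T^\top P\sigma^*$. Hence \eqref{p} and \eqref{feedback} become
\begin{gather}
\dot\varphi+A_T^\top\varphi+C_T^\top\varepsilon=0,\qquad\varphi(T)=-\lambda^*,\label{phi}\\
\hat u=\Theta_T\hat X+v,\qquad \hat Y=P_T\hat X+\varphi,\qquad
\text{where }v=-\cR(P_T)^{-1}(B^\top\varphi+D^\top\varepsilon).\label{hat}
\end{gather}
The functions $\varphi$, $\varepsilon$ and $v$ are deterministic.

\medskip
\emph{Step 2: the backward equation.} The solution of \eqref{phi} is
$$\varphi(t)=-\Psi_T(T,t)^\top\lambda^*+\int_t^T\Psi_T(s,t)^\top C_T(s)^\top\varepsilon(s)\,ds .$$
By \eqref{rate}, $|\varepsilon(s)|\le Ke^{-2\mu(T-s)}$. Together with \eqref{Psi}, this gives
$$|\varphi(t)|\le Ke^{-\mu(T-t)}\Big(1+\int_t^Te^{-\mu(T-s)}ds\Big)\le Ke^{-\mu(T-t)} .$$
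Consequently $|v(t)|\le Ke^{-\mu(T-t)}$ as well.

\medskip
\emph{Step 3: the forward equation.} The drift of $\hat X$ is $A\hat X+B\hat u=A_T\hat X+Bv$. Therefore
$$\E\hat X(t)=\Psi_T(t,0)(x-x^*)+\int_0^t\Psi_T(t,s)Bv(s)\,ds,$$
and \eqref{Psi} gives
$$|\E\hat X(t)|\le K|x-x^*|\,e^{-\mu t}+Ke^{-\mu(T-t)}\int_0^te^{-2\mu(t-s)}ds .$$
The last integral is at most $1/(2\mu)$, so this is the required bound for the state. Now take expectations in \eqref{hat}. Since $\Theta_T$ and $P_T$ are bounded uniformly in $T$, the bounds for $\E\hat u$ and $\E\hat Y$ follow from those for $\E\hat X$, $v$ and $\varphi$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Lemma \ref{lem:key} does two jobs that are separate in \cite{SWY}. Through \eqref{rate}, it replaces the linearization of the Riccati equation and the contraction argument of \cite[Lemma 4.3 and Theorem 4.4]{SWY}. Through \eqref{Psi}, it replaces the estimate of $\Theta_T-\cK(P)$ and the two perturbation arguments of Gronwall type in \cite[Section 5]{SWY}. The proof does not use the infinite-horizon control problem, the equivalence of the different notions of mean-square stability, or the fact that $\cK(P)$ is a stabilizer. It also needs no lower bound on $T$ and no separate treatment of times near $T$.

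The rate \eqref{mu} can be computed from any one stabilizer and the inequality \eqref{kappa}, without solving a Riccati equation. We do not claim that it is optimal, and an analysis near $P$ may give a better one. Positive definiteness of $\ell$ is what guarantees \eqref{kappa}, so the proof as written does not cover semidefinite or indefinite costs.

\end{document}
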